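# ON SUBMODULAR FUNCTIONS AND SMALL NEURAL NETS: THE EXPONENT IS 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded submodular functions on the boolean hypercube can be approximated by neural networks whose size depends only on the error $\epsilon$. We determine this dependence, up to logarithmic factors in the exponent, for average absolute error under the uniform distribution. The best bounds we know of were $2^{\Omega(\epsilon^{-2/3})}$ and $2^{\tilde O(\epsilon^{-4/5})}$, and we show that neither is tight.

We construct monotone submodular functions with values in $[0,1]$ that need $2^{\tilde\Omega(\epsilon^{-3/4})}$ threshold gates, whatever the depth and the weights. We also show that one hidden layer of $2^{\tilde O(\epsilon^{-3/4})}$ gates always suffices. The same exponent $3/4$ governs the degree of approximating polynomials and the number of examples needed for learning.

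## 1 Introduction

Universal approximation theorems guarantee that a neural network can approximate a given function, but they say little about its size. Deshpande & Karmalkar (2017) showed that robustness is one source of small networks on the boolean hypercube. A sufficiently noise-stable function is close to a junta, that is, a function of few variables. It therefore has a threshold circuit whose size is independent of the dimension.

They observed that this reasoning also covers submodular functions, which model diminishing returns and include cut, coverage and matroid rank functions. By a theorem of Feldman & Vondrák (2013), a submodular function with values in $[0,1]$ is $\epsilon$-close to a function of $O(\epsilon^{-2}\log(1/\epsilon))$ variables. This gives a polynomial of that degree, and hence a depth-3 network with threshold gates below a real-valued output. The size of this network is exponential in roughly $\epsilon^{-2}$.

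We ask how far that bound can be improved. We use average absolute error, the real-valued counterpart of the fraction of misclassified inputs. Earlier work places the right power of $1/\epsilon$ between $2/3$ (Feldman et al., 2013) and $4/5$ (Feldman & Vondrák, 2015). We prove that it is $3/4$.

## 2 Our Results

We identify $x\in\{0,1\}^n$ with a subset of $[n]$. Norms refer to the uniform distribution, and $h$ is *$\epsilon$-close* to $f$ if $\|f-h\|_1\le\epsilon$. A *network* is a feed-forward circuit of linear threshold gates, called hidden nodes. Its output is an affine combination of the hidden nodes and the inputs. Throughout, $\epsilon$ is smaller than an absolute constant, and tildes hide powers of $\log(1/\epsilon)$.

We begin with the upper bound, which is the easier direction.

**Theorem 1.** *Every submodular $f:\{0,1\}^n\to[0,1]$ is $\epsilon$-close to a polynomial of degree $O(\epsilon^{-3/4}\log^{5/4}(1/\epsilon))$ in $O(\epsilon^{-2}\log(1/\epsilon))$ variables. This polynomial is computed by a network with one hidden layer of $\exp(O(\epsilon^{-3/4}\log^{9/4}(1/\epsilon)))$ nodes, whose input weights are all $0$ or $1$.*

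Our main result is that neither more layers nor larger weights can lower the exponent.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently small $\epsilon$, there is a nondecreasing submodular $f:\{0,1\}^n\to[0,1]$, with $n=O(1/\epsilon)$, for which the following hold.*

*(a) Every network that is $\epsilon$-close to $f$, of any depth and with any real weights, has at least $\exp(c\,\epsilon^{-3/4}/\log^{3/4}(1/\epsilon))$ hidden nodes.*

*(b) Every polynomial that is $\epsilon$-close to $f$ has degree at least $c\,\epsilon^{-3/4}/\log^{7/4}(1/\epsilon)$.*

The two proofs also give matching bounds for learning. Here a learner must output an $\epsilon$-close hypothesis, of any form, with probability at least $2/3$. We do not restrict its running time.

**Theorem 3.** *Submodular functions $\{0,1\}^n\to[0,1]$, $n\ge2$, can be learnt from $\exp(O(\epsilon^{-3/4}\log^{9/4}(1/\epsilon)))\cdot\log n$ uniform examples. Conversely, for some $n=O(1/\epsilon)$, every learner needs $\exp(\Omega(\epsilon^{-3/4}/\log^{3/4}(1/\epsilon)))$ values of $f$. This holds even if $f$ is nondecreasing and the learner makes adaptive queries with exact answers.*

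### 2.1 Obstacles to improvements

By Theorem 2, only the logarithmic factors in the degree and in the exponent of the size in Theorem 1 can be improved. Nor can its norm be strengthened to $\ell_2$, where degree $\Omega(\epsilon^{-4/5})$ is necessary (Feldman & Vondrák, 2015). The two norms therefore have different exponents.

We now outline the proofs. For Theorem 1, we apply noise at rate about $1/k$ and single out the $N$ variables with the largest marginal values. Interactions among these variables contribute about $\sqrt N/k^2$ to the error, by an $\ell_1$ estimate. All other interactions contribute about $N^{-1/4}/k$, by an $\ell_2$ estimate. At $N=k^{4/3}$, both terms are $k^{-4/3}$.

For Theorem 2, it is convenient to change signs and work with supermodular functions. A convex function of $|x\cap A|$ with a corner can be perturbed freely on the layer where the corner lies. For $|A|=k$, this hides exponentially many bits, but on only a $k^{-1/2}$ fraction of the inputs. After scaling to $[0,1]$, the error is $k^{-3/2}$, which is the earlier lower bound.

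We instead add up exponentially many such functions, on random sets of size about $k$ in a universe of size $k^{4/3}$. Each corner lies far in the tail. A constant fraction of the inputs then lie on some corner, while typical marginal values stay logarithmic. The sum has an exponentially large range, and the main step is to reduce this range to $\tilde O(k^{4/3})$. We do so while keeping supermodularity everywhere and keeping the perturbations on a constant fraction of the inputs.

## 3 Related Work

Cheraghchi et al. (2012) proved that submodular functions are noise-stable and deduced an $\ell_1$ degree bound of $O(\epsilon^{-2})$. Feldman et al. (2013) proved the $2^{\Omega(\epsilon^{-2/3})}$ lower bound for learning. The idea of perturbing a single layer comes from their proof.

Feldman & Vondrák (2015) showed that the $\ell_2$ degree is $\tilde\Theta(\epsilon^{-4/5})$, which also gave the previous $\ell_1$ upper bound. Our $\ell_2$ estimate follows their approach through second derivatives. Lemma 3 is a form of the boosting argument of Goemans & Vondrák (2006), which Feldman & Vondrák (2013) applied to submodular functions. Feldman et al. (2017) used the noise operator to obtain $\ell_1$ approximations for the larger class of self-bounding functions.

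Exponentially many rare random constraints appear in the constructions of Talagrand (1996) and Nazarov (2003). Balcan & Harvey (2011) used expanding set systems to build matroids that are hard to learn within a multiplicative factor. The first step of our range reduction is a local version of convolution with a modular function; see Lovász (1983).

## 4 Preliminaries

Write $\partial_if(x)=f(x\cup i)-f(x\setminus i)$ and $\partial_{ij}=\partial_i\partial_j$. Let $x^i$ be $x$ with bit $i$ flipped, and let $t_+=\max(t,0)$.

**Definition 1.** *A function $f$ is submodular if $\partial_{ij}f\le0$ everywhere for all $i\ne j$. It is supermodular if $-f$ is submodular.*

Equivalently, $f$ is supermodular if $f(u\cup v)+f(u\cap v)\ge f(u)+f(v)$ for all $u,v$.

Put $y_i=2x_i-1$ and $y_S=\prod_{i\in S}y_i$, and write $f=\sum_S\hat f(S)y_S$. Then
$$\mathbb E\,\partial_if=2\,\mathbb E[y_if],\qquad \|\partial_if\|_2^2=4\sum_{S\ni i}\hat f(S)^2,\qquad \|\partial_{ij}f\|_2^2=16\sum_{S\ni i,j}\hat f(S)^2 .$$

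We use the junta theorem of Feldman & Vondrák (2013).

**Lemma 1.** *For every submodular $f:\{0,1\}^n\to[0,1]$ there is a submodular $f':\{0,1\}^n\to[0,1]$ that depends on $O(\epsilon^{-2}\log(1/\epsilon))$ variables and satisfies $\|f-f'\|_2\le\epsilon$.*

In the next two lemmas, $f$ is submodular with values in $[0,1]$. Both use the inequalities
$$\sum_{i\in x}(\partial_if(x))_+\le1,\qquad \sum_{i\notin x}(-\partial_if(x))_+\le1. \tag{1}$$
For the first, delete one by one the elements of $x$ that have positive marginal value at $x$. By submodularity, each deletion lowers $f$ by at least that value. The second follows in the same way by inserting elements. Together they give $\sum_i(f(x)-f(x^i))_+\le2$.

**Lemma 2.** *We have $\sum_i\|\partial_if\|_1\le4$. For every $J\subseteq[n]$, we have $\sum_{i,j\in J,\,i\ne j}\|\partial_{ij}f\|_1\le16\sqrt{|J|}$.*

*Proof.* The first claim holds because $\|\partial_if\|_1=2\,\mathbb E(f(x)-f(x^i))_+$. For the second, let $t=\sum_{j\in J}y_j$. Since all $\partial_{ij}f$ are nonpositive, for $i\in J$ we get
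$$\sum_{j\in J\setminus i}\|\partial_{ij}f\|_1=-2\,\mathbb E[\partial_if\cdot(t-y_i)]\le4\,\mathbb E\big[(f(x)-f(x^i))_+\,|t-y_i|\big].$$
For nonempty $J$, the sum over $i$ is at most $8\,\mathbb E(|t|+1)\le16\sqrt{|J|}$. ∎

**Lemma 3.** *For every integer $m\ge1$ there are $\beta_i\ge0$ with $\sum_i\beta_i\le8m$ and $\Pr[|\partial_if|>\beta_i]\le2^{1-m}$ for all $i$.*

*Proof.* Let $\beta_i^+$ be the largest $\beta\ge0$ with $\Pr[\partial_if\ge\beta]\ge2^{-m}$, or $0$ if there is none. Then $\Pr[\partial_if>\beta_i^+]\le2^{-m}$.

Let $z$ be a random set that contains each element independently with probability $p=1-2^{-1/m}\ge1/(2m)$. The union of $m$ independent copies of $z$ is uniform. The event $\partial_if\ge\beta_i^+$ is closed under taking subsets, so if it holds for the union, it holds for every copy. Hence it has probability at least $1/2$ for $z$ whenever $\beta_i^+>0$. By (1),
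$$1\ge p\sum_i\mathbb E(\partial_if(z))_+\ge\frac p2\sum_i\beta_i^+ .$$
Thus $\sum_i\beta_i^+\le4m$. Apply the same argument to $x\mapsto f([n]\setminus x)$, and let $\beta_i$ be the larger of the two thresholds. ∎

We also use two standard facts. There are at most $2^{m^2}$ linear threshold functions of $m\ge2$ bits (Muroga, 1971). If $X$ is a function of independent bits, and changing bit $j$ changes $X$ by at most $c_j$, then $\Pr[X\le\mathbb EX-t]\le\exp(-2t^2/\sum_jc_j^2)$ (McDiarmid, 1989).

## 5 Proof of Theorem 1

*Proof.* It suffices to obtain error $O(\epsilon)$. By Lemma 1, assume that $n=O(\epsilon^{-2}\log(1/\epsilon))$. Apply Lemma 3 with $m=\lceil\log_2(n^2/\epsilon^2)\rceil=O(\log(1/\epsilon))$. Order the variables by decreasing $\beta_i$, so that $\beta_i\le8m/i$. Set
$$k=\epsilon^{-3/4}m^{1/4},\qquad N=\lceil k^{4/3}m^{2/3}\rceil,\qquad J=\{1,\dots,\min(N,n)\}.$$

Let $L_if=y_i\partial_if/2$ and $L_J=\sum_{i\in J}L_i$, so that $L_Jy_S=|S\cap J|\,y_S$. The operators $e^{-tL_J}$, $t\ge0$, are noise operators and hence contractions in $\ell_1$. Write $T_J=e^{-L_J/k}$ and $T=T_{[n]}$. We show that $\|(I-T)^2f\|_1=O(\epsilon)$.

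*Interactions inside $J$.* We have $I-T_J=\int_0^{1/k}e^{-tL_J}L_J\,dt$ and $L_i^2=L_i$. Lemma 2 therefore gives
$$\|(I-T_J)^2f\|_1\le k^{-2}\|L_J^2f\|_1\le k^{-2}(2+4\sqrt N)=O(\epsilon). \tag{2}$$

*The remaining interactions.* Always $|\partial_{ij}f|\le2$, and $|\partial_{ij}f|\le2\beta_i$ except with probability $2^{2-m}$. Hence
$$\|\partial_{ij}f\|_2^2\le2\beta_i\|\partial_{ij}f\|_1+2^{4-m}.$$
Group the indices $i>N$ into the ranges $(2^sN,2^{s+1}N]$, and apply Lemma 2 to the variables of index at most $2^{s+1}N$. This gives
$$\sum_{i>N}\sum_{j<i}\|\partial_{ij}f\|_2^2\le\sum_{s\ge0}\frac{16m}{2^sN}\cdot16\sqrt{2^{s+1}N}+O(\epsilon^2)=O\Big(\frac m{\sqrt N}+\epsilon^2\Big).$$
Similarly, $\|\partial_if\|_2^2\le\beta_i\|\partial_if\|_1+2^{1-m}$, so $\sum_{i>N}\|\partial_if\|_2^2=O(m/N+\epsilon^2)$. In Fourier terms,
$$\sum_S|S\setminus J|\,|S|\,\hat f(S)^2=O(m/\sqrt N+\epsilon^2).$$

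The operator $(I-T)^2-(I-T_J)^2$ multiplies $y_S$ by
$$(1-e^{-|S|/k})^2-(1-e^{-|S\cap J|/k})^2 .$$
This number is nonnegative and at most
$$2\min\Big(1,\frac{|S\setminus J|}k\Big)\min\Big(1,\frac{|S|}k\Big)\le\frac2k\sqrt{|S\setminus J|\,|S|}.$$
Therefore
$$\|(I-T)^2f-(I-T_J)^2f\|_2=O\Big(\frac{\sqrt m}{kN^{1/4}}+\epsilon\Big)=O(\epsilon). \tag{3}$$

*The polynomial and the network.* By (2) and (3), $f$ is $O(\epsilon)$-close to $(2T-T^2)f$. This operator multiplies $y_S$ by a number between $0$ and $\min(1,2e^{-|S|/k})$. Discarding the terms of degree above $d=\lceil k\ln(1/\epsilon)\rceil$ thus costs at most $2\epsilon$ in $\ell_2$. The resulting polynomial has the required degree, and its Fourier coefficients lie in $[-1,1]$.

Each $y_S$ depends only on $|x\cap S|$, so it is an affine combination of the $|S|$ gates $\mathbf 1[|x\cap S|\ge t]$. In total, $d(n+1)^d$ hidden nodes suffice. ∎

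## 6 Proof of Theorem 2

In this section $r$ is a sufficiently large even integer, and
$$n=r^4,\qquad R=r^2,\qquad \mu=\frac{r^3}2+\frac{r^2}4,\qquad Y=R\ln n,\qquad B=2^{14}\ln n .$$
The theorem will follow by counting from the next statement.

**Proposition 1.** *There are a number $\epsilon_r=\Theta(1/(n\ln n))$ and a random nondecreasing submodular function $f_\sigma:\{0,1\}^n\to[0,1]$ such that, for every fixed $h:\{0,1\}^n\to\mathbb R$,*
$$\Pr_\sigma\big[\|f_\sigma-h\|_1\le2\epsilon_r\big]\le\exp(-2^{r^3/3}).$$
*Moreover, for each $x$, there are at most $4^n$ possible values of $f_\sigma(x)$.*

### 6.1 Reducing the range

The following lemma turns a supermodular function, whose range may be huge, into one whose marginal values are all logarithmic.

**Lemma 4.** *There are $\kappa=\Theta(\ln n)$ and a function $\Lambda$, both depending only on $n$, with the following property. Let $\Phi\ge0$ be nondecreasing and supermodular, and suppose that*
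$$\Phi(x\cup Z)-\Phi(x)\le BR/8\quad\text{whenever }\Phi(x)\le2Y\text{ and }|Z|\le R. \tag{4}$$
*Then there is a supermodular $H$ with $H(\emptyset)=0$ and $|\partial_iH|\le\kappa$ everywhere. It satisfies $H(x)=\Phi(x)+\Lambda(|x|)$ at every $x$ such that*
$$\big||x|-n/2\big|\le R,\qquad\Phi(x)\le Y,\qquad\Phi(x\cup Z)-\Phi(x)\le B|Z|\ \text{ for all }|Z|\le R. \tag{5}$$

*Proof.* *Step 1: bounding the marginal values.* Define
$$G(x)=\max\{\Phi(v)-B|v\setminus x|\;:\;v\supseteq x,\ |v\setminus x|\le R/2\}. \tag{6}$$
Then $G\ge\Phi$. Also, $G$ is nondecreasing: if $v$ is feasible for $x$, then $v\cup i$ is feasible for $x\cup i$ with no larger penalty.

Suppose that $G(x)\le2Y$, so that (4) applies at $x$. Let $i\notin x$, and let $v_i$ be a maximizer for $x\cup i$. Comparing it with the feasible choice $x\cup i$ gives
$$B|v_i\setminus(x\cup i)|\le\Phi(v_i)-\Phi(x\cup i)\le\Phi(v_i)-\Phi(x)\le BR/8 .$$
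Hence $|v_i\setminus x|\le R/4$. In particular, $v_i$ is feasible for $x$, which shows that $\partial_iG(x)\le B$.

For distinct $i,j\notin x$, the set $v_i\cup v_j$ is feasible for $x\cup\{i,j\}$, and $v_i\cap v_j$ is feasible for $x$. Their total penalty equals that of $v_i$ and $v_j$. Since $\Phi$ is supermodular, $\partial_{ij}G(x)\ge0$.

*Step 2: bounding the values.* Let $\psi(0)=0$. Let $\psi'$ equal $1$ on $[0,Y]$, decrease linearly to $0$ on $[Y,2Y]$, and vanish afterwards. Put $P=\psi\circ G$. We claim that, everywhere,
$$0\le P\le2Y,\qquad0\le\partial_iP\le B,\qquad\partial_{ij}P\ge-B^2/Y. \tag{7}$$
It suffices to check the derivatives at points $x$ with $i,j\notin x$. If $G(x)>2Y$, then $P$ is constant on all supersets of $x$. Otherwise, put $t=G(x)$, $a=\partial_iG(x)$ and $b=\partial_jG(x)$. Step 1 gives $a,b\in[0,B]$, which bounds $\partial_iP$. It also gives $G(x\cup\{i,j\})\ge t+a+b$, so
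$$\partial_{ij}P(x)\ge\psi(t+a+b)-\psi(t+a)-\psi(t+b)+\psi(t)\ge-ab/Y .$$

*Step 3: restoring supermodularity.* Fix a smooth $w_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $w(s)=w_0((s-n/2)/R)$. Its first and second differences are $O(1/R)$ and $O(1/R^2)$.

Let $W(x)=w(|x|)P(x)$. By (7), $|\partial_iW|=O(B+Y/R)=O(\ln n)$. For distinct $i,j\notin x$ and $s=|x|$,
$$\begin{aligned}\partial_{ij}W={}&w(s+2)\,\partial_{ij}P+\big(w(s+2)-w(s+1)\big)(\partial_iP+\partial_jP)\\&+\big(w(s+2)-2w(s+1)+w(s)\big)P .\end{aligned}$$
This vanishes unless $|s-n/2|\le2R+2$. By (7), it is always at least $-\tau$, where $\tau=C(\ln n)/R$ for an absolute constant $C$.

Let $\Lambda(0)=\Lambda(1)=0$. Let $\Lambda(s+2)-2\Lambda(s+1)+\Lambda(s)$ equal $\tau$ when $|s-n/2|\le2R+2$, and $0$ otherwise. The increments of $\Lambda$ lie between $0$ and $(4R+5)\tau=O(\ln n)$. Thus $H(x)=W(x)+\Lambda(|x|)$ is supermodular, $H(\emptyset)=0$, and $|\partial_iH|=O(\ln n)$.

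Finally, if $x$ satisfies (5), then $G(x)=\Phi(x)\le Y$ and $w(|x|)=1$. Hence $W(x)=\Phi(x)$. ∎

### 6.2 A sum of rare corners

Define
$$g(z)=\begin{cases}re^{z/r},&z\le0,\\ r+2z,&z\ge0.\end{cases}$$
This function is positive, increasing and convex, and its slope jumps from $1$ to $2$ at $0$. The slope is at most $\min(2,2g/r)$, so $g(z+3r)\le e^6g(z)$. Put $\alpha(z)=\min(2,\,2e^6g(z)/r)$, which bounds the slope on $[z,z+3r]$. For $u\ge0$ we obtain
$$g(z+u)\le\min\big\{e^6g(z),\ g(z)+\alpha(z)u\big\}+2(u-3r)_+ . \tag{8}$$

Let $b_s(j)=\Pr[\mathrm{Bin}(s,1/r)=j]$ and $M=\lceil1/b_{n/2}(\mu)\rceil$.

**Lemma 5.** *We have $M\le e^r$. For $|s-n/2|\le R$, we have $1/2\le Mb_s(\mu)\le2$ and $M\sum_zb_s(\mu+z)g(z)\le50R$.*

*Proof.* Uniformly in this range, $\mu-s/r=r^2/4+O(r)$. Therefore
$$\frac{b_{s+1}(\mu)}{b_s(\mu)}=1+\frac{\mu-(s+1)/r}{s+1-\mu}=1+\frac{1/2+o(1)}{r^2}$$
and
$$\theta_s:=\frac{b_s(\mu+1)}{b_s(\mu)}=1-\frac{\mu+1-(s+1)/r}{(\mu+1)(1-1/r)}=1-\frac{1/2+o(1)}r .$$
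Since $Mb_{n/2}(\mu)=1+o(1)$, the first ratio places $Mb_s(\mu)$ between $e^{-1/2-o(1)}$ and $e^{1/2+o(1)}$.

Binomial probabilities are log-concave, so $b_s(\mu+z)\le b_s(\mu)\theta_s^z$ for every integer $z$. Also, $e^{-2/(3r)}\le\theta_s\le e^{-1/(3r)}$. Hence
$$M\sum_zb_s(\mu+z)g(z)\le2\sum_{z\le0}re^{z/(3r)}+2\sum_{z>0}(r+2z)e^{-z/(3r)}\le50r^2 .$$

Finally, $b_{n/2}$ has its mode at $r^3/2$, where it is at least $1/n$. By log-concavity, each of the $r^2/4$ consecutive ratios between the mode and $\mu$ is at least $\theta_{n/2}\ge e^{-1/r}$. So $b_{n/2}(\mu)\ge e^{-r/4}/n$, and $M\le e^r$. ∎

Given sets $A_1,\dots,A_M\subseteq[n]$, write
$$z_a(x)=|x\cap A_a|-\mu,\qquad F(x)=\sum_{a=1}^Mg(z_a(x)).$$
Call $a$ *critical* at $x$ if $z_a(x)=0$. Call $x$ *good* if all of the following hold:

1. $\big||x|-n/2\big|\le R$.
2. Some index is critical at $x$.
3. $F(x)\le500R$.
4. For every $i\notin x$, we have $D_i(x):=\sum_{a:\,i\in A_a}\alpha(z_a(x))\le4\ln n$.

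**Lemma 6.** *The sets can be chosen so that at least $1/5$ of all inputs are good, and*
$$\sum_a(|A_a\cap Z|-3r)_+\le2|Z|\ln n\quad\text{for all }|Z|\le R. \tag{9}$$

*Proof.* Put each element into each set independently with probability $1/r$.

Fix a nonempty $Z$ with $|Z|\le R$. The binomial variable $u=|A_a\cap Z|$ has mean at most $r$, so
$$\mathbb E\,e^{(u-3r)_+}\le1+e^{-3r}e^{(e-1)r}\le1+e^{-r}.$$
Since $M\le e^r$, the exponential of the left side of (9) has mean at most $e$. So (9) fails for this $Z$ with probability at most $e\,n^{-2|Z|}$. By a union bound, (9) holds with probability $1-o(1)$.

By Chebyshev's inequality, at least $3/4$ of the inputs satisfy condition 1. Fix such an $x$. By Lemma 5, condition 2 holds with probability at least $1-e^{-1/2}>0.39$. By Lemma 5 and Markov's inequality, condition 3 fails with probability at most $0.1$.

Now condition on all the intersections $x\cap A_a$, and suppose that they satisfy condition 3. For $i\notin x$, the events $i\in A_a$ are still independent with probability $1/r$. Using $e^{\alpha/2}\le1+\alpha$ for $0\le\alpha\le2$, we get
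$$\mathbb E\,e^{D_i(x)/2}\le\exp\Big(\frac1r\sum_a\alpha(z_a(x))\Big)\le\exp\big(2e^6F(x)/r^2\big)=O(1).$$
So condition 4 fails with conditional probability $n\cdot O(n^{-2})$.

Over the choice of both $x$ and the sets, the probability that $x$ is good and (9) holds is at least $\frac34\cdot0.29-o(1)>\frac15$. The lemma follows by averaging. ∎

Fix such sets. Let $Z$ be disjoint from $x$, with $|Z|\le R$. Summing (8) over $a$ and using (9) gives
$$F(x\cup Z)\le e^6F(x)+4R\ln n\qquad\text{for every }x, \tag{10}$$
$$F(x\cup Z)-F(x)\le\sum_{i\in Z}D_i(x)+4|Z|\ln n\le8|Z|\ln n\qquad\text{for good }x. \tag{11}$$

### 6.3 Hiding random bits

*Proof of Proposition 1.* Choose an independent uniform bit $\sigma(a,U)\in\{0,1\}$ for every $a$ and every $U\subseteq A_a$ of size $\mu$. Define
$$\Phi_\sigma(x)=F(x)+\frac12\sum_{a\text{ critical at }x}\sigma(a,x\cap A_a).$$
We check the hypotheses of Lemma 4 for every $\sigma$. Note that $g(1)-g(0)=2$ and $1/2\le g(0)-g(-1)\le1$.

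Consider the contribution of one index $a$ to $\Phi_\sigma$. It is nondecreasing, because the perturbation is nonnegative and smaller than $g(1)-g(0)$. For $i,j\notin x$, its second derivative at $x$ is zero unless $i,j\in A_a$. In that case, the perturbation enters with a negative sign only when $z_a(x)=-1$. The second derivative is then at least
$$g(1)-2g(0)+g(-1)-1\ge0 .$$
In all other cases it is nonnegative by the convexity of $g$. Thus $\Phi_\sigma$ is nondecreasing and supermodular.

When we pass from $x$ to $x\cup Z$, the perturbation for $a$ can increase only if $z_a$ rises from a negative value to $0$. It then increases by at most $1/2\le g(0)-g(-1)$. Hence
$$\Phi_\sigma(x\cup Z)-\Phi_\sigma(x)\le2\big(F(x\cup Z)-F(x)\big). \tag{12}$$
Also, $F\le\Phi_\sigma\le2F$.

If $\Phi_\sigma(x)\le2Y$ and $|Z|\le R$, then (10) bounds the right side of (12) by $(4e^6+8)R\ln n<BR/8$. This proves (4). By (11) and (12), and since $1000R\le Y$, every good $x$ satisfies (5).

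Let $H_\sigma$ be the function constructed in Lemma 4, and put
$$f_\sigma(x)=\frac{\kappa|x|-H_\sigma(x)}{2\kappa n}.$$
This function is submodular and vanishes at $\emptyset$. Its marginal values lie in $[0,1/n]$, so it is nondecreasing with values in $[0,1]$. At every good $x$,
$$f_\sigma(x)=f_0(x)-\frac1{4\kappa n}\sum_{a\text{ critical at }x}\sigma(a,x\cap A_a), \tag{13}$$
where $f_0$ corresponds to all bits being zero.

Fix $h$, and define
$$X(\sigma)=4\kappa n\;\mathbb E_x\big[\mathbf 1[x\text{ is good}]\cdot|f_\sigma(x)-h(x)|\big].$$
At a good input, at least one random bit occurs in (13). Since $|t|+|t-1|\ge1$ for all real $t$, we get $\mathbb EX\ge\frac15\cdot\frac12=\frac1{10}$.

Changing $\sigma(a,U)$ changes $X$ by at most
$$c_{a,U}=\Pr_x[x\text{ is good and }x\cap A_a=U]\le2^{-\mu}.$$
Each critical index contributes $r$ to $F(x)$, so a good input has at most $500r$ of them. Therefore $\sum c_{a,U}\le500r$ and $\sum c_{a,U}^2\le500r\,2^{-\mu}$. McDiarmid's inequality gives
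$$\Pr[X\le1/20]\le\exp\big(-2^\mu/(10^5r)\big)\le\exp(-2^{r^3/3}).$$
This proves the first assertion with $\epsilon_r=1/(160\kappa n)$.

For fixed $x$, the value $f_\sigma(x)$ is determined by the maximum in (6). That maximum has the form $F(v)+j/2-B|v\setminus x|$, with $v\subseteq[n]$ and $j\in\{0,\dots,M\}$. There are at most $2^n(M+1)\le4^n$ such numbers. ∎

### 6.4 Counting networks and polynomials

*Proof of Theorem 2.* Take the largest even $r$ with $\epsilon_r\ge\epsilon$. Then $n=O(1/\epsilon)$ and
$$r^3=\Theta\big(\epsilon^{-3/4}/\log^{3/4}(1/\epsilon)\big).$$

Let $V$ be a linear space of functions of dimension $D$. Any member of $V$ that is $\epsilon_r$-close to $f_\sigma$ has $\ell_1$ norm at most $2$. By comparing volumes, this ball has an $\epsilon_r$-net of size at most $(1+4/\epsilon_r)^D\le n^{2D}$. By Proposition 1,
$$\Pr_\sigma[f_\sigma\text{ is }\epsilon_r\text{-close to a member of }V]\le n^{2D}\exp(-2^{r^3/3}). \tag{14}$$

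For (b), let $V$ consist of the polynomials of degree at most $r^3/(4\log_2(n+1))$. Then $D\le2^{r^3/4}$, and the probability in (14) is $o(1)$.

For (a), consider networks with at most $s=\lfloor2^{r^3/10}\rfloor$ hidden nodes, padded to exactly $s$ and listed in topological order. Each node is a threshold function of at most $n+s$ bits. So the list of functions computed by the hidden nodes has at most $2^{s(n+s)^2}$ possibilities. For each list, the output lies in a space of dimension at most $n+s+1$. By (14), the probability that some such network is $\epsilon_r$-close to $f_\sigma$ is at most
$$\exp\big(O(2^{3r^3/10})-2^{r^3/3}\big)=o(1).$$
Hence almost every $f_\sigma$ satisfies both (a) and (b). ∎

## 7 Proof of Theorem 3

*Proof.* For the upper bound, apply Theorem 1 with error $\epsilon/4$. Let $D=\exp(O(\epsilon^{-3/4}\log^{9/4}(1/\epsilon)))$ bound the number of monomials of the allowed degree on the relevant variables. Round the Fourier coefficients, which lie in $[-1,1]$, to multiples of $\epsilon/(4D)$. Then clip the values to $[0,1]$.

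The resulting hypotheses form a finite class $\mathcal H$ that contains an $\epsilon/2$-close approximation of every target, and
$$\log|\mathcal H|=O\big(\epsilon^{-2}\log(1/\epsilon)\log n+D\log(D/\epsilon)\big).$$
By Hoeffding's inequality, $O(\epsilon^{-2}\log|\mathcal H|)$ examples estimate the errors of all these hypotheses within $\epsilon/4$, with probability at least $2/3$. The hypothesis with the least empirical error is then $\epsilon$-close.

For the lower bound, take $r$ as in Section 6.4, and suppose that a learner makes at most $Q$ queries to $f_\sigma$. Fix its random choices so that it succeeds with probability at least $2/3$ over $\sigma$. Each query has at most $4^n$ possible answers, so the learner has at most $4^{nQ}$ possible outputs. Proposition 1 gives
$$2/3\le4^{nQ}\exp(-2^{r^3/3}).$$
Hence $Q\ge2^{r^3/4}$. ∎

## 8 Conclusion and Future work

For submodular functions with values in $[0,1]$, and $\ell_1$ error under the uniform distribution, the worst-case network size is $2^{\tilde\Theta(\epsilon^{-3/4})}$ and the worst-case polynomial degree is $\tilde\Theta(\epsilon^{-3/4})$. A single hidden layer already attains the optimal exponent.

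The powers of the logarithm remain open. Our hard functions are random, and it would be useful to have an explicit example for the degree bound. They also have fractional marginal values. We do not know whether matroid rank functions, scaled to $[0,1]$, require the exponent $3/4$.
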